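\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{maintheorem}{Main Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Sign Symmetry Makes the Local RLCT a Sharp Lower Bound\\
for Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
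Muta and Imaizumi bounded the generalization gap near a global minimizer of an
analytic learning model from above, in terms of the \emph{local real log
canonical threshold (RLCT)} $\lambda$. Their bound has a term of order
$n^{-1/2}$ and a term that does not vanish with the sample size $n$. The actual
excess error of empirical risk minimization near that minimizer has the form
$\mu/n$, and we determine exactly what $\lambda$ says about $\mu$. Suppose that
the excess loss changes sign, to leading order, under an involution that fixes
the minimizer. This holds, for example, at every global minimizer of every deep
linear network. We prove that $2\mu\ge\lceil2\lambda\rceil$, so the local RLCT
is a \emph{lower} bound. In fact, the limiting likelihood ratio statistic
dominates a chi-square variable whose number of degrees of freedom is the
codimension of the set of minimizers. We then find all possible triples of
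Hessian rank, $\lambda$ and $\mu$, with and without the symmetry. This shows
that the lower bound is sharp, and that $\mu$ has no upper bound in terms of the
other two unless $2\lambda$ equals the rank. Finally, we exhibit a GELU network
with $m$ inputs and two global minimizers at which $\lambda$ and $\mu$ are
ordered in opposite ways, each by a factor of order at least $m$.
\end{abstract}

\noindent\textbf{Keywords:} singular learning theory, real log canonical
threshold, empirical risk minimization, lower bound, Borsuk--Ulam theorem

\section{Introduction}

\subsection{Background}

In a regular statistical model with $d$ parameters, maximum likelihood and
Bayesian prediction both have expected excess error $d/(2n)$ to leading order.
In a singular model, such as a neural network, the two coefficients separate.
The Bayesian coefficient is the \emph{real log canonical threshold} (RLCT)
$\lambda$. The maximum likelihood coefficient $\mu$ is half the mean squared
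supremum of a Gaussian process \cite{Wat09}. Nevertheless, the local version of
the RLCT is widely used to measure the complexity of models that are trained
without a posterior \cite{Lau}.

Muta and Imaizumi \cite{MI} recently gave theoretical support to this practice.
At a global minimizer $w_0$ of the generalization error $R$, they proved
$\rank\nabla^2R(w_0)\le2\lambda(w_0)$. Through covering numbers they deduced
that, with probability at least $1-e^{-n\eta^2/(2B^2)}$, the empirical error
$R_S$ satisfies
\begin{equation}\label{eq:MI}
 R(w)-R_S(w)\le96\sqrt{\frac{2\lambda(w_0)LB}{n}}+C\delta^2+\eta
 \qquad(w\in B_\delta(w_0)).
\end{equation}
This suggests that minimizers with a smaller local RLCT generalize better.
However, $L,B,C$ and $\delta$ depend on $w_0$, and the gap of an empirical risk
minimizer is of order $1/n$. To compare minimizers, one would like to sharpen
\eqref{eq:MI} to a bound of order $1/n$ whose coefficient depends only on
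$\lambda(w_0)$.

\subsection{Our study}

We show that this sharpening is possible only when the rank inequality of
\cite{MI} is an equality, and that the reverse bound holds under a sign
symmetry. Let $\mu(w_0)$ be the coefficient of $1/n$ in the expected excess
error of empirical risk minimization over $\overline{B_\delta}(w_0)$, in the
limit $\delta\to0$. The expected gap has coefficient $2\mu(w_0)$. We prove three
results.

\begin{itemize}
\item \textit{Lower bound by the local RLCT (Main Theorem~\ref{thm:lower})}:
Call an involution that fixes $w_0$ a \emph{reflection} if it reverses the sign
of the excess loss to leading order. If there is a reflection, then
\[
 2\mu(w_0)\ \ge\ c(w_0)\ \ge\ \lceil2\lambda(w_0)\rceil,
\]
where $c(w_0)$ is the local codimension of the set of minimizers. The first
inequality also holds in distribution, as a one-sided form of Wilks's theorem,
and we characterize equality. For likelihood models it follows that Bayesian
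prediction is asymptotically at least as accurate as maximum likelihood.

\item \textit{Exact range (Main Theorem~\ref{thm:range})}:
Let $r=\rank\nabla^2R(w_0)$. If $2\lambda=r$, then $2\mu=r$. For each rational
value $2\lambda>r$, the possible values of $2\mu$ form exactly the interval
$[\lceil2\lambda\rceil,\infty)$ for models with a reflection, and exactly
$[r+\frac12,\infty)$ for general models.

\item \textit{Reversal in one network (Theorem~\ref{thm:gelu})}:
A GELU network with $m$ inputs, $2m$ hidden units and zero target has global
minimizers $w_A$ and $w_B$ with
\[
 \lambda(w_A)\le m,\quad \mu(w_A)\ge\frac{m(m+1)}4,\qquad
 \lambda(w_B)=\frac{m(2m+1)}4,\quad \mu(w_B)\le\frac{5m+3}2 .
\]
With positive output weights, maximum likelihood beats Bayesian prediction by a
factor that grows linearly in the width.
\end{itemize}

The difficulty in the lower bound is that $\lambda$ is unchanged by invertible
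linear maps of the function space, while $\mu$ depends on angles in that space.
We connect them through topology. A large RLCT forces the set of minimizers to
have large codimension, so its complement contains a high-dimensional sphere on
which the reflection acts as the antipodal map. The model turns this sphere into
an odd family of loss functions. By the Borsuk--Ulam theorem, such a family
cannot be narrow.

\subsection{Related Works}

Three lines of work are relevant: (i) the RLCT outside Bayesian prediction,
(ii) maximum likelihood in singular models, and (iii) topological lower bounds
in Gaussian geometry.

(i) The local RLCT was proposed as a complexity measure in \cite{Lau}, and
\cite{MI} is our starting point. Our results do not contradict \eqref{eq:MI};
they limit how it can be strengthened. Wang and Yang \cite{WY} prove upper
bounds governed by the RLCT for Gibbs posteriors, which average over parameters
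instead of minimizing.

(ii) Limit theorems for the likelihood ratio through tangent cones go back to
Chernoff \cite{Che}; see \cite{LS,Drt} and \cite[Section~6.4]{Wat09} for
singular models. Proposition~\ref{prop:limit} is a version of these results, and
we do not claim it as new. For reduced-rank regression, $\mu$ was computed by
Fukumizu \cite{Fuk} and $\lambda$ by Aoyagi and Watanabe \cite{AW}. It is often
stated that Bayesian prediction generally outperforms maximum likelihood in
realizable singular models; see \cite[Section~6]{Wat09b} and
\cite[Section~5]{Wei}. We know of no earlier general theorem that gives
$\mu(w_0)\ge\lambda(w_0)$ in a case where $2\lambda$ exceeds the Hessian rank at
all nearby minimizers. The standard argument uses the fact that the tangent cone
contains the image of the Jacobian \cite[Lemma~2.4]{Drt}, and it bounds $2\mu$
from below only by such ranks. The inequality $2\lambda\le c$ is known; see, for
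example, \cite{LR}.

(iii) Akopyan, Hubard and Karasev \cite{AHK} combine the Borsuk--Ulam theorem
with random subspaces to bound volumes. Our proof of the bound on $\mu$ adapts
this idea, using Gordon's inequality \cite{Gor} and the familiar tensor power
trick. The bound in distribution uses the version for odd maps of Gromov's waist
theorem \cite{Gro} proved by Akopyan and Karasev \cite{AK}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the norm of
$L^2(P)$, and $\|\cdot\|_\infty$ for the supremum norm. The open ball of radius
$\delta$ about $w$ is $B_\delta(w)$, and $\Sph^{k-1}$ is the unit sphere of
$\R^k$. We put $x_+=\max(x,0)$, and $f\asymp g$ means $C^{-1}g\le f\le Cg$ for a
constant $C$. The symbol $\chi_k$ denotes the norm of a standard Gaussian vector
in $\R^k$. A random variable $A$ \emph{dominates} $B$ if
$\Prob(A>s)\ge\Prob(B>s)$ for all $s$. This order is preserved by limits in
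distribution.

\section{Preliminaries}

\subsection{Setup: Empirical Risk Minimization}

Let $W\subset\R^d$ be bounded, open and connected. Let $Z=(X,Y)$ have law $P$
with compact support $\cZ$ in a Euclidean space, and let $S=(Z_1,\dots,Z_n)$
consist of independent copies of $Z$. For a loss $\ell$, put
\[
 R(w)=\E\,\ell(Z,w),\qquad R_S(w)=\frac1n\sum_{i=1}^n\ell(Z_i,w).
\]
A compact set $\Theta\subset W$ is \emph{admissible} if it is the closure of a
nonempty set $\{p_1>0,\dots,p_l>0\}$ with $p_1,\dots,p_l$ analytic on $W$.
Closed balls and boxes are examples. We write $\hat w_\Theta$ for any measurable
minimizer of $R_S$ over $\Theta$.

\paragraph{Assumption and Notation}
The following two assumptions are in force throughout.

\begin{assumption}[Analyticity]\label{as:analytic}
The loss is analytic on $\mathcal O\times W$ for an open set
$\mathcal O\supset\cZ$. The function $R$ is not constant, and its set $W_0$ of
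global minimizers is nonempty.
\end{assumption}

For $w_0\in W_0$, the excess loss and the excess error are
\[
 F_w=\ell(\cdot,w)-\ell(\cdot,w_0),\qquad K(w)=\E F_w(Z)=R(w)-R(w_0).
\]
For each $\bar w\in W$, the loss extends holomorphically to a neighborhood of
the compact set $\cZ\times\{\bar w\}$. By Cauchy's estimates, $w\mapsto F_w$ is
therefore analytic with values in the Banach space $C(\cZ)$. In particular, $K$
is analytic.

\begin{assumption}[Information identity]\label{as:info}
For every compact $\Theta\subset W$ and $\epsilon>0$, there is $\eta>0$ such that
\[
 \bigl|\|F_w\|_2^2-2K(w)\bigr|\le\epsilon K(w)
 \qquad\text{for all }w\in\Theta\text{ with }K(w)\le\eta .
\]
\end{assumption}

It follows that $F_w=0$ on $W_0$, so $F_w$ does not depend on the choice of
$w_0$. Since $\|F_w\|_2\ge K(w)$, it also follows that
$\|F_w\|_2^2\asymp K(w)$ on compact sets. Assumption~\ref{as:info} implies
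$\operatorname{Cov}(\nabla_w\ell(Z,w_0))=\nabla^2R(w_0)$, so it is stronger than
the covariance condition in \cite[Section~3.2]{MI}. A loss that satisfies it
with $2\alpha K$ in place of $2K$ is covered after division by $\alpha$.

The assumption holds for the negative log-likelihood of a well-specified model
whose densities have a common support. It also holds in the following two
settings, where $\phi_w(x)$ is an analytic predictor
(Appendix~\ref{app:valid}).
\begin{description}
\item[(Sq)] $\ell=\frac12\|y-\phi_w(x)\|^2$ and $Y=\phi_{w_0}(X)+\varepsilon$.
The noise $\varepsilon$ is bounded and independent of $X$, with mean zero and
identity covariance.
\item[(Log)] $\ell=\log(1+e^{-y\phi_w(x)})$ for $y\in\{\pm1\}$, and
$\Prob(Y=y\mid X=x)=e^{-\ell((x,y),w_0)}$.
\end{description}
All our examples belong to these settings and satisfy the assumptions of
\cite{MI}.

\subsection{Our Interest: The Leading Coefficient of the Error}

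The error of $\hat w_\Theta$ is determined by the directions from which $F_w$
can approach zero.

\begin{definition}[Limit directions]
Let $T(\Theta)$ be the set of limits in $L^2(P)$ of $F_{w_k}/\|F_{w_k}\|_2$,
where $w_k\in\Theta\setminus W_0$ and $K(w_k)\to0$. Define $T(w_0)$ in the same
way, using sequences $w_k\to w_0$ in $W\setminus W_0$. Let $\xi$ be the centered
Gaussian process on $L^2(P)$ with $\E\,\xi(t)\xi(t')=\langle t,t'\rangle$, and put
\[
 M(\Theta)=\sup_{t\in T(\Theta)}\xi(t)_+,\qquad
 \mu(\Theta)=\tfrac12\E M(\Theta)^2 .
\]
Define $M(w_0)$ and $\mu(w_0)$ likewise from $T(w_0)$.
\end{definition}

For admissible $\Theta$ these sets are compact, and we use a version of $\xi$
that is continuous on them. Appendix~\ref{app:full} proves these facts and the
next proposition.

\begin{proposition}\label{prop:limit}
Let $\Theta$ be admissible and let $w_0\in\Theta\cap W_0$.
\begin{enumerate}[label=(\roman*)]
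\item Both $2n\{R(\hat w_\Theta)-R(w_0)\}$ and
$2n\{R_S(w_0)-R_S(\hat w_\Theta)\}$ converge in distribution to $M(\Theta)^2$.
Moreover, $\mu(\Theta)<\infty$ and
\[
 n\,\E[R(\hat w_\Theta)-R(w_0)]\to\mu(\Theta),\qquad
 n\,\E[R(\hat w_\Theta)-R_S(\hat w_\Theta)]\to2\mu(\Theta).
\]
\item If $w_0$ is interior to $\Theta$, then $M(\Theta)\ge M(w_0)$. As
$\delta\downarrow0$, $\mu(\overline{B_\delta}(w_0))\downarrow\mu(w_0)$.
\item The set $T(w_0)$ is nonempty and compact, and its span has finite
dimension. The distance from $F_w/\|F_w\|_2$ to $T(w_0)$ tends to zero as
$w\to w_0$ in $W\setminus W_0$.
\end{enumerate}
\end{proposition}

For a likelihood model, the second variable in (i) is the likelihood ratio
statistic.

\subsection{Local RLCT and Local Codimension}

The definition of the local RLCT through poles of a zeta function, used in
\cite{MI}, is equivalent to
\[
 \lambda(w_0)=\sup\{s>0: K^{-s}\text{ is integrable near }w_0\}.
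\]
We define $\lambda(\Theta)$ by integrability over $\Theta$. We use the following
standard facts \cite[Chapters~2 and~7]{Wat09}. The local RLCT of a nonnegative
analytic function that vanishes at the base point, but not identically, is a
positive rational number. It is invariant under analytic changes of coordinates
and under the relation $\asymp$. It is additive for a sum of two such functions
in disjoint sets of variables.

The analytic set $W_0$ is a locally finite union of analytic submanifolds. Let
$d-c(w_0)$ be the largest dimension of those whose closure contains $w_0$. We
call $c(w_0)\ge1$ the \emph{local codimension}. Near a point of such a
submanifold, choose coordinates in which it is $\{v=0\}$, with
$v\in\R^{c(w_0)}$. Both $K$ and $\nabla K$ vanish on it, so $K\le C\|v\|^2$ and
$K^{-c(w_0)/2}$ is not integrable there. These points accumulate at $w_0$. Hence
\begin{equation}\label{eq:codim}
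 \lceil2\lambda(w_0)\rceil\le c(w_0).
\end{equation}

\section{Main Results}

\subsection{Lower Bound by the Local RLCT}

We first define the symmetry under which the lower bound holds.

\begin{definition}[Reflection]
A \emph{reflection} at $w_0\in W_0$ is a continuous map $\iota:U\to U$ on an open
neighborhood $U$ of $w_0$ such that $\iota\circ\iota=\mathrm{id}$,
$\iota(w_0)=w_0$, and
\begin{equation}\label{eq:refl}
 \|F_{\iota(w)}+F_w\|_2=o(\|F_w\|_2)\qquad(w\to w_0).
\end{equation}
\end{definition}

In a regular model, $w\mapsto2w_0-w$ is a reflection. In settings (Sq) and
(Log), it suffices to check \eqref{eq:refl} with $\phi_w-\phi_{w_0}$ in place of
$F_w$ (Lemma~\ref{lem:pred}). Section~\ref{sec:app} gives singular examples.

\begin{maintheorem}[The Lower Bound]\label{thm:lower}
Suppose that there is a reflection at $w_0\in W_0$, and let $c=c(w_0)$.
\begin{enumerate}[label=(\alph*)]
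\item We have $2\mu(w_0)\ge c\ge\lceil2\lambda(w_0)\rceil$.
\item The variable $M(w_0)^2$ dominates $\chi_c^2$.
\item The equality $2\mu(w_0)=c$ holds if and only if $T(w_0)$ is the unit sphere
of a $c$-dimensional linear space.
\end{enumerate}
\end{maintheorem}

Together with the rank inequality of \cite{MI}, the theorem gives
\[
 \rank\nabla^2R(w_0)\ \le\ 2\lambda(w_0)\ \le\ c(w_0)\ \le\ 2\mu(w_0).
\]
Thus each direction transverse to $W_0$ costs the empirical risk minimizer at
least $1/(2n)$, however flat $R$ is in that direction.

\paragraph{Proof Outline}
The proof has a topological step and a probabilistic step. The first produces an
odd sphere close to $T(w_0)$. Identify the span of $T(w_0)$ isometrically with
$\R^N$, which is possible by Proposition~\ref{prop:limit}(iii).

\begin{lemma}[Odd spheres]\label{lem:sphere}
Under the hypotheses of Main Theorem~\ref{thm:lower}, for every $\epsilon>0$ there
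is a continuous map $\gamma:\Sph^{c-1}\to\Sph^{N-1}$ such that
$\gamma(-x)=-\gamma(x)$ and $\dist(\gamma(x),T(w_0))\le\epsilon$ for all $x$.
\end{lemma}

\begin{proof}
We work in a neighborhood of $w_0$ in which $W_0$ is a finite union of
submanifolds of dimension at most $d-c$. By \eqref{eq:refl}, we may also assume
that $w\notin W_0$ implies $\iota(w)\notin W_0$ there.

\emph{Step 1.} Let $B$ be a small open ball about $w_0$, and let $1\le j\le c-1$.
We show that every continuous $h:\Sph^{j-1}\to B\setminus W_0$ extends to a
continuous map from the closed disk $D^j$ to $B\setminus W_0$. By convexity, $h$
extends to a map $D^j\to B$. Approximate this extension uniformly by a polynomial
map $h_1$. The set
\[
 \{w-h_1(x):w\in W_0\cap B,\ x\in\R^j\}
\]
is a finite union of smooth images of manifolds of dimension at most $d-c+j<d$,
so it has measure zero. For a small vector $v$ outside this set, $h_2=h_1+v$
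maps $D^j$ into $B\setminus W_0$. If the approximation is close enough, the
segments from $h(x)$ to $h_2(x)$, for $x\in\Sph^{j-1}$, lie in the open set
$B\setminus W_0$. Hence $h$ is null-homotopic in that set, and it extends.

\emph{Step 2.} We show that for $0\le j\le c-1$ and every neighborhood $V$ of
$w_0$, there is a continuous map
\[
 h:\Sph^j\to V\setminus W_0\qquad\text{with}\qquad h(-x)=\iota(h(x)).
\]
Choose a small ball $B$ about $w_0$ with $B\cup\iota(B)\subset V$. For $j=0$,
take any $h(1)\in B\setminus W_0$ and put $h(-1)=\iota(h(1))$. For $j\ge1$,
induction gives such a map from the equator $\Sph^{j-1}$ to $B\setminus W_0$.
Extend it to the upper hemisphere by Step~1, and put $h(x)=\iota(h(-x))$ on the
lower hemisphere. The definitions agree on the equator because $\iota$ is an
involution.

\emph{Step 3.} Take $j=c-1$. Let $\Pi$ be the orthogonal projection onto the span
of $T(w_0)$, and put $D(x)=\Pi(F_{h(x)}-F_{h(-x)})$. This map is continuous and
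odd. With $w=h(x)$,
\[
 \frac{D(x)}{2\|F_w\|_2}
 =\Pi\left(\frac{F_w}{\|F_w\|_2}-\frac{F_w+F_{\iota(w)}}{2\|F_w\|_2}\right).
\]
By Proposition~\ref{prop:limit}(iii) and \eqref{eq:refl}, the distance from this
vector to $T(w_0)$ tends to zero uniformly in $x$ as $V$ shrinks. Since $T(w_0)$
consists of unit vectors, $\gamma=D/\|D\|$ has the required properties for small
$V$.
\end{proof}

The second step shows that no odd sphere has a smaller Gaussian supremum than a
great sphere of the same dimension.

\begin{lemma}[Gaussian suprema over odd spheres]\label{lem:gauss}
Let $\gamma:\Sph^{c-1}\to\Sph^{N-1}$ be continuous and odd. Let $g$ be standard
Gaussian in $\R^N$, and put $s_\gamma(g)=\max_x\langle g,\gamma(x)\rangle$. Then
\textup{(i)} $\E\,s_\gamma(g)^2\ge c$, and \textup{(ii)} $s_\gamma(g)$ dominates
$\chi_c$.
\end{lemma}

Part (ii) implies part (i). We prove (i) separately so that
Main Theorem~\ref{thm:lower}(a) does not depend on the waist theorem.

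\begin{proof}
Extend $\gamma$ to $\R^c$ by positive homogeneity, so that $\|\gamma(x)\|=\|x\|$.
Oddness gives $s_\gamma\ge0$.

(i) Gordon's inequality \cite[Corollary~1.2]{Gor} states that, for a closed set
$A\subset\Sph^{p-1}$, a $q\times p$ standard Gaussian matrix $G$ and a standard
Gaussian vector $g'\in\R^p$,
\begin{equation}\label{eq:gordon}
 \E\min_{t\in A}\|Gt\|\ \ge\ \E\chi_q-\E\max_{t\in A}\langle g',t\rangle .
\end{equation}
Fix $k\ge2$, and let $A$ be the image of the odd map
\[
 \Sph^{kc-1}\to\Sph^{kN-1},\qquad
 (x_1,\dots,x_k)\mapsto(\gamma(x_1),\dots,\gamma(x_k)).
\]
Take $p=kN$ and $q=kc-1$. By the Borsuk--Ulam theorem, every continuous odd map
$\Sph^q\to\R^q$ has a zero. Hence $\min_{t\in A}\|Gt\|=0$ for every matrix $G$.
For $g'=(g_1,\dots,g_k)$, maximizing first over the directions of the $x_i$ and
then over their lengths gives
\[
 \max_{t\in A}\langle g',t\rangle=\Bigl(\sum_{i=1}^k s_\gamma(g_i)^2\Bigr)^{1/2}.
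\]
Jensen's inequality, \eqref{eq:gordon} and $\operatorname{Var}\chi_q\le1$ now
yield
\[
 k\,\E\,s_\gamma(g)^2\ \ge\ (\E\chi_{kc-1})^2\ \ge\ kc-2 .
\]
Divide by $k$ and let $k\to\infty$.

(ii) We use \cite[Theorem~4.1]{AK}: if $f:\Sph^p\to\R^q$ is continuous and odd,
with $q\le p$, then for every $t>0$ the $t$-neighborhood of $f^{-1}(0)$ has volume
at least that of the $t$-neighborhood of a great sphere $\Sph^{p-q}$. For
$\epsilon>0$, apply this to $f(x,y)=\epsilon y-\gamma(x)$ on the unit sphere of
$\R^c\times\R^N$. Here $p-q=c-1$, and the zero set is
\[
 A_\epsilon=\bigl\{(\epsilon x,\gamma(x))/\sqrt{1+\epsilon^2}:x\in\Sph^{c-1}\bigr\}.
\]
For a standard Gaussian vector $g'=(g_0,g)$ in $\R^c\times\R^N$,
\[
 \max_{t\in A_\epsilon}\langle g',t\rangle
 =\|g'\|\cos\dist_{\Sph}\bigl(g'/\|g'\|,A_\epsilon\bigr),
\]
where $\dist_{\Sph}$ is the geodesic distance. The direction of $g'$ is uniform
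and independent of its length. This maximum therefore dominates the
corresponding maximum over a great sphere $\Sph^{c-1}$, which has the law of
$\chi_c$. As $\epsilon\to0$, it converges to $s_\gamma(g)$.
\end{proof}

\begin{proof}[Proof of Main Theorem~\ref{thm:lower}]
Write $T=T(w_0)$. By \eqref{eq:refl}, $T=-T$. Thus $M(w_0)$ has the law of
$M=\max_{t\in T}\langle g,t\rangle$. For the map $\gamma$ of
Lemma~\ref{lem:sphere},
\[
 0\le s_\gamma(g)\le M+\epsilon\|g\| .
\]
Apply Lemma~\ref{lem:gauss} and let $\epsilon\to0$. This gives $\E M^2\ge c$ and
part (b). Part (a) follows from \eqref{eq:codim}.

For (c), suppose that $\E M^2=c$. By (b), $M$ then has the law of $\chi_c$, so
$\Prob(M\le s)\asymp s^c$ as $s\to0$. Since $T$ is symmetric and spans $\R^N$,
$M$ is a norm of $g$, and so $\Prob(M\le s)\asymp s^N$. Hence $N=c$. A continuous
odd map $\Sph^{c-1}\to\Sph^{c-1}$ is onto: if it missed a pair $\pm y$, its
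projection onto $y^\perp$ would have no zero, contrary to the Borsuk--Ulam
theorem. By Lemma~\ref{lem:sphere}, the closed set $T$ is dense in $\Sph^{c-1}$,
so it equals $\Sph^{c-1}$. The converse is immediate.
\end{proof}

\subsection{Exact Range of the Three Invariants}

We next show that there is no further relation among the Hessian rank, $\lambda$
and $\mu$. Let $r\ge0$ be an integer. Call $(r,p,q)$ \emph{attainable} if, for
some model satisfying Assumptions~\ref{as:analytic} and~\ref{as:info} and some
$w_0\in W_0$,
\[
 (r,p,q)=\bigl(\rank\nabla^2R(w_0),\ 2\lambda(w_0),\ 2\mu(w_0)\bigr).
\]

\begin{maintheorem}[The Exact Range]\label{thm:range}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The triple $(r,p,q)$ is attainable with a reflection at $w_0$ if and only
if either $p=q=r\ge1$, or $p$ is rational, $p>r$ and $q\ge\lceil p\rceil$.
\item The triple $(r,p,q)$ is attainable if and only if either $p=q=r\ge1$, or
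$p$ is rational, $p>r$ and $q\ge r+\frac12$.
\end{enumerate}
All these triples are attained in setting \textup{(Sq)} by predictors that are
polynomial in $w$.
\end{maintheorem}

Part (a) shows that the bound $2\mu\ge\lceil2\lambda\rceil$ is sharp for every
possible value of the rank and the RLCT. Part (b) shows that without a reflection
the size of $\lambda$ gives no information on $\mu$, beyond whether $2\lambda=r$.

\paragraph{Proof}
We use the splitting lemma for necessity, and products of four explicit models
for sufficiency.

\begin{proof}[Proof of Main Theorem~\ref{thm:range}]
\emph{Necessity.} The analytic splitting lemma (see \cite[Section~3.1]{MI}) gives
coordinates $(u,v)\in\R^r\times\R^{d-r}$ centered at $w_0$ in which
\[
 K=\tfrac12\|u\|^2+\kappa(v),
\]
with $\kappa\ge0$ analytic and $\kappa(0)=0$. Write
$F(u,v)=F(0,v)+\sum_iu_i\psi_i(u,v)$ with $\psi_i$ continuous into $L^2(P)$, and
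put $e_i=\psi_i(0,0)$. Assumption~\ref{as:info}, applied on $\{v=0\}$, shows that
$e_1,\dots,e_r$ are orthonormal.

If $\kappa\equiv0$, then $F(0,v)\equiv0$, and $T(w_0)$ is the unit sphere of the
span of the $e_i$. Hence $p=q=r$, and $r\ge1$ because $K\not\equiv0$.

Otherwise, additivity of the RLCT shows that $p$ is rational and $p>r$. Choose
$v_k\to0$ such that $\rho_k=\|F(0,v_k)\|_2>0$ and $F(0,v_k)/\rho_k$ converges to
a unit vector $e_0$. For $x\in\R^r$,
\[
 F(\rho_kx,v_k)/\rho_k\ \to\ e_0+\sum_ix_ie_i .
\]
By Assumption~\ref{as:info}, the squared norm of this limit is
$\lim_k\{\|x\|^2+2\kappa(v_k)/\rho_k^2\}=\|x\|^2+1$. Thus $e_0$ is orthogonal to
$e_1,\dots,e_r$. The closed set $T(w_0)$ contains every unit vector
$\sum_{i=0}^rx_ie_i$ with $x_0\ge0$, so
\[
 M(w_0)^2\ge\xi(e_0)_+^2+\sum_{i=1}^r\xi(e_i)^2 .
\]
Hence $q\ge r+\frac12$. With a reflection, $q\ge\lceil p\rceil$ by
Main Theorem~\ref{thm:lower}.

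\emph{Sufficiency.} Let $f:\R^d\to\R^N$ be a polynomial map with $f(0)=0$. Take
setting (Sq) with $\phi_w(x)=f(w)$, $w_0=0$ and noise uniform on $\{\pm1\}^N$.
Then $K=\frac12\|f\|^2$. We take $f=(f_1(w^1),\dots,f_J(w^J))$, where the blocks
$f_j$ are homogeneous and use disjoint variables. Rescaling each $w^j$ suitably
multiplies $f$ by any prescribed positive number. The image of $f$ is therefore a
cone, and by Lemma~\ref{lem:pred} we may identify $T(0)$ with the closure of its
set of unit vectors. It follows that
\[
 2\mu(0)=\E\sup_{y\in f(\R^d)}\bigl\{2\langle g,y\rangle-\|y\|^2\bigr\}.
\]
This quantity is additive over blocks, as are the rank and the RLCT. If each
block changes sign when one of its variables is negated, then $f$ has a
reflection.

For integers $k,b\ge1$, $\theta\in[0,1]$ and $v\in\R^k$, put
\[
 \Psi_\theta(v)=\|v\|^{2b-2}\bigl((1-\theta)\|v\|^2,\ \theta v_1^2,\dots,\theta v_k^2\bigr).
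\]
The entries are nonnegative and sum to $\|v\|^{2b}$. Hence
$\|\Psi_\theta(v)\|\asymp\|v\|^{2b}$, and $\Psi_\theta/\|\Psi_\theta\|$ is
continuous on $[0,1]\times\Sph^{k-1}$. With scalar variables $x$ and $y$, we
obtain the following blocks.
\[
\begin{array}{c|c|c|c|c}
 \text{block}&\text{rank}&2\lambda&2\mu&\text{odd in }x\\ \hline
 x&1&1&1&\text{yes}\\
 xy&0&1&1&\text{yes}\\
 x\Psi_\theta(v)&0&\min\{1,k/(2b)\}&\text{any value in }[1,k/2]&\text{yes}\\
 \Psi_\theta(v)&0&k/(2b)&\text{any value in }[1/2,k/2]&\text{no}
\end{array}
\]
To justify the values of $2\mu$ in the last two rows, note that $2\mu$ is
continuous in $\theta$. At $\theta=0$ the images are a line and a half-line,
which give $1$ and $\frac12$. At $\theta=1$ both images contain a $k$-dimensional
orthant, so $2\mu\ge\E\sum_{i=1}^k(g_i)_+^2=k/2$. Every positive rational number
can be written as $k/(2b)$ with $k$ arbitrarily large.

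The triple $(r,r,r)$ is given by $r$ copies of the first block. For the other
triples in (a), put $j=\lceil p\rceil-1\ge r$. Take $r$ copies of the first
block, $j-r$ copies of the second, and one copy of the third with
$k/(2b)=p-j\in(0,1]$ and $2\mu=q-j\ge1$. For the other triples in (b), take $r$
copies of the first block and one copy of the fourth with $k/(2b)=p-r$ and
$2\mu=q-r\ge\frac12$.
\end{proof}

\section{Application}\label{sec:app}

We now translate the main theorems into statements about learned parameters and
apply them to neural networks.

\subsection{Limits of Local Generalization Error Bounds}

Proposition~\ref{prop:limit} and Main Theorem~\ref{thm:lower} give the following
lower bound. The set $\Theta$ need not be small.

\begin{corollary}\label{cor:lower}
Suppose that there is a reflection at $w_0\in W_0$, and that $w_0$ is interior to
an admissible set $\Theta$. Then
\[
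 \lim_{n\to\infty}n\,\E[R(\hat w_\Theta)-R_S(\hat w_\Theta)]
 =2\lim_{n\to\infty}n\,\E[R(\hat w_\Theta)-R(w_0)]
 \ \ge\ c(w_0)\ \ge\ \lceil2\lambda(w_0)\rceil .
\]
Moreover, for every $s>0$,
\[
 \liminf_{n\to\infty}\Prob\Bigl(R(\hat w_\Theta)-R(w_0)>\frac{s}{2n}\Bigr)
 \ge\Prob\bigl(\chi^2_{c(w_0)}>s\bigr).
\]
\end{corollary}

Consider a well-specified analytic likelihood model with a smooth positive prior
on a ball or box $\Theta$. The Bayes predictive distribution has expected excess
error $\lambda(\Theta)/n+o(1/n)$ \cite{Wat09}, and
$\lambda(\Theta)\le\lambda(w_0)$ for interior $w_0$. Thus a single interior
minimizer with a reflection guarantees that Bayesian prediction is at least as
accurate as maximum likelihood to leading order.

In the other direction, Proposition~\ref{prop:limit} and
Main Theorem~\ref{thm:range} decide whether \eqref{eq:MI} has a version of order
$1/n$.

\begin{corollary}\label{cor:upper}
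Let $\Gamma(\delta)=\lim_n n\,\E[R(\hat w_\Theta)-R_S(\hat w_\Theta)]$ for
$\Theta=\overline{B_\delta}(w_0)\subset W$. If
$\rank\nabla^2R(w_0)=2\lambda(w_0)$, then $\Gamma(\delta)\to2\lambda(w_0)$ as
$\delta\to0$. In contrast, for every integer $r\ge0$, rational $p>r$ and
$A<\infty$, there is a model with Hessian rank $r$ and $2\lambda(w_0)=p$ in which
$\Gamma(\delta)\ge A$ for all $\delta$.
\end{corollary}

\subsection{Analysis for Linear Neural Networks}\label{sec:linear}

\paragraph{Problem Setup}
Take setting (Sq) with $\phi_w(x)=G_L\cdots G_1x$, $w=(G_1,\dots,G_L)$, and
$\E[XX^\top]$ positive definite. The depth, the widths and the realizable target
are arbitrary. These models include both families in
\cite[Sections~4.2 and~4.3]{MI}, with noise added to the outputs.

\begin{proposition}\label{prop:linear}
A linear network has a reflection at every global minimizer $w_0$. Consequently,
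$\mu(w_0)\ge\lambda(w_0)$ at every global minimizer.
\end{proposition}

\begin{proof}
Let $w_0=(G_1^0,\dots,G_L^0)$. By Gabriel's theorem (see
\cite[Section~2.4]{LR}), the layers $0,\dots,L$ have bases whose vectors are
partitioned into chains $e_i\mapsto e_{i+1}\mapsto\dots\mapsto e_j$. Here $e_l$
lies in layer $l$, and $e_j$ is mapped to zero if $j<L$. List first the chains
that run from layer $0$ to layer $L$. In these bases,
$G_l^0=\diag(I,D_l^0)$, and the target is $\diag(I,0)$. On the remaining basis
vectors of layer $l$, let $\Sigma_l$ act by $-1$ if the chain starts in layer
$0$, and by $+1$ otherwise. Then
\[
 \Sigma_0=-I,\qquad \Sigma_L=I,\qquad \Sigma_lD_l^0\Sigma_{l-1}=D_l^0 .
\]
Put $C_0=0$. Near $w_0$, block elimination defines analytic coordinates
$(A_l,B_l,C_l,D_l)_{l=1}^L$ recursively by
\[
 G_l\begin{pmatrix}I&0\\C_{l-1}&I\end{pmatrix}
 =\begin{pmatrix}I&0\\C_l&I\end{pmatrix}
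  \begin{pmatrix}A_l&B_l\\0&D_l\end{pmatrix}.
\]
They equal $(I,0,0,D_l^0)$ at $w_0$. The product of the upper triangular factors
has blocks $A=A_L\cdots A_1$, $D=D_L\cdots D_1$, and
$B=A_L\cdots A_2B_1+(\text{terms free of }A_1,B_1)$. We may therefore use $(A,B)$
as coordinates in place of $(A_1,B_1)$. Multiplying out gives
\begin{equation}\label{eq:normal}
 G_L\cdots G_1-\diag(I,0)=E+O(\|E\|^2),\qquad
 E=\begin{pmatrix}A-I&B\\C_L&D\end{pmatrix}.
\end{equation}
Let $\iota$ negate $A-I$, $B$ and $C_L$, replace each $D_l$ by
$\Sigma_lD_l\Sigma_{l-1}$, and fix the other coordinates. This involution fixes
$w_0$ and sends $E$ to $-E$. By \eqref{eq:normal} and Lemma~\ref{lem:pred}, it is
a reflection.
\end{proof}

\paragraph{Derivation of the Local Generalization Error}
Consider the reduced-rank regression example of \cite[Section~5.1]{MI}. It has
$3$ inputs, $2$ hidden units, $10$ outputs, a target of rank one, and
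$\E[XX^\top]=I$. Its three minimizers $w_1,w_2,w_3$ have $2\lambda=14,21,14$. In
\eqref{eq:normal}, the blocks $A-I$, $B$ and $C_L$ have $12$ free entries, and
$D$ is a $9\times2$ matrix. In the limit directions, $D$ ranges over a linear
space of dimension $2$ at $w_1$, over a linear space of dimension $9$ at $w_2$,
and over all matrices of rank at most one at $w_3$. As in \cite{Fuk}, it follows
that
\[
 2\mu(w_1)=14,\qquad 2\mu(w_2)=21,\qquad
 2\mu(w_3)=12+\E\|G\|_{\mathrm{op}}^2>21,
\]
where $G$ is a standard Gaussian $9\times2$ matrix. Thus $w_3$ ties for the
smallest local RLCT, but it has the largest error of the three.

\subsection{Analysis for Networks with Odd Activation}

Take setting (Sq) or (Log) with zero target, and a feedforward network of any
depth without biases. If the activation is analytic and odd, then negating one
weight matrix negates the output. This is a reflection at every parameter where
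that matrix vanishes.

The following case shows that the resulting bound can be much larger than any
bound obtained from the Hessian. Let
$\phi_w(x)=\sum_{i=1}^Ha_i\tanh\langle b_i,x\rangle$, with $X$ uniform on
$[-1,1]^m$, and let $w_0$ be given by $a_i=2^i$ and $b_i=0$. The functions
$\tanh\langle b,x\rangle$, for nonzero vectors $b$ that are distinct up to sign,
are linearly independent \cite{Sus}. Near $w_0$, no nonempty signed sum of
distinct $a_i$ vanishes. Hence $W_0=\{b_1=\dots=b_H=0\}$ near $w_0$, and
Main Theorem~\ref{thm:lower} gives
\[
 2\mu(w_0)\ge Hm .
\]
The linear part of $\phi_w$ in $b$ is $\langle\sum_ia_ib_i,x\rangle$, so the
Hessian has rank only $m$ at $w_0$ and at all nearby minimizers.

\subsection{Analysis for GELU Networks}

\paragraph{Problem Setup}
Let $\sigma(t)=t\Phi(t)$, where $\Phi$ is the standard normal distribution
function, and let
\[
 \phi_w(x)=\sum_{i=1}^Ha_i\,\sigma(\langle b_i,x\rangle),\qquad
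 w=(a,b)\in W=(-3,3)^{H+Hm}.
\]
Let $X$ be uniform on $\Sph^{m-1}$, and take setting (Sq) or (Log) with zero
target. The experiments in \cite[Section~5.2]{MI} use this architecture and
target, with Gaussian inputs. We compare the minimizer $w_A=0$ with the minimizer
$w_B$ given by $a_i=1$ and $b_i=0$. The latter is interior to
$\Theta_B=[\frac12,2]^H\times[-1,1]^{Hm}$.

\begin{theorem}\label{thm:gelu}
For all $m,H\ge1$,
\[
 2\lambda(w_B)=2\lambda(\Theta_B)=\frac{m(H+1)}2,\qquad
 2\mu(w_B)\le2\mu(\Theta_B)\le5m+3 .
\]
Moreover, $2\lambda(w_A)\le H$. If $H\ge2m$, then $2\mu(w_A)\ge m(m+1)/2$.
\end{theorem}

For $H=2m$, the local RLCT favors $w_A$ by a factor of order at least $m$, while
the error favors $w_B$ by a factor of order at least $m$. In setting (Log) with
the uniform prior on $\Theta_B$, the ratio of the Bayes error to the maximum
likelihood error tends to a limit that is at least $m(H+1)/(10m+6)$. Thus the
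superiority of Bayesian prediction can fail in an ordinary network, by an
arbitrarily large factor. The mechanism is that a positive semidefinite
constraint acts as a regularizer, an effect known in trace regression \cite{SLH}.

We prove the theorem in the next two paragraphs. By Lemma~\ref{lem:pred}, we may
work with $\phi_w$ in place of $F_w$.

\paragraph{Derivation of the Local RLCT}
Since $\{a=0\}\subset W_0$, inequality \eqref{eq:codim} gives $2\lambda(w_A)\le H$.

Write $\sigma(t)=t/2+e(t)$. The function $e(t)=t(\Phi(t)-\frac12)$ is even,
equals $\Phi'(0)t^2+O(t^4)$, and satisfies $e(t)\asymp t^2$ on bounded intervals.
Put $u=\sum_ia_ib_i$ and $b'=(b_2,\dots,b_H)$. The odd part of $\phi_w$ is
$\frac12\langle u,x\rangle$. When the $a_i$ are positive and bounded away from
zero, the even part is $\asymp\sum_i\langle b_i,x\rangle^2$, so its norm is
$\asymp\|b\|^2$. The two parts are orthogonal. Hence, on a neighborhood of
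$\Theta_B$,
\begin{equation}\label{eq:geluK}
 K(w)\asymp\|\phi_w\|_2^2\asymp\|u\|^2+\|b\|^4\asymp\|u\|^2+\|b'\|^4 .
\end{equation}
The variables $(a,u,b')$ are analytic coordinates there. At every point of
$W_0\cap\Theta_B$, it follows that $2\lambda=m+m(H-1)/2=m(H+1)/2$. Since one of
these points is interior, $2\lambda(\Theta_B)$ has the same value.

\paragraph{Derivation of the Local Generalization Error}
For a symmetric matrix $U$, put $q_U(x)=x^\top Ux$.

First consider $w_A$, with $H\ge2m$. Write $U=\sum_{j=1}^m\theta_jv_jv_j^\top$.
Give $2m$ units the weights $(a,b)=(s\theta_j,\pm sv_j)$, and set the other units
to zero. As $s\downarrow0$, this parameter tends to $w_A$, and
$\phi_w=2\Phi'(0)s^3q_U+O(s^5)$. Thus $T(w_A)$ contains the unit sphere of the
space of all $q_U$, which has dimension $m(m+1)/2$. This proves the bound on
$\mu(w_A)$.

Next consider $\Theta_B$. There,
\[
 \phi_w=\tfrac12\langle u,x\rangle+q_U+O(\|b\|^4),\qquad
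 U=\Phi'(0)\sum_ia_ib_ib_i^\top\succeq0 .
\]
By \eqref{eq:geluK}, the remainder is $o(\|\phi_w\|_2)$ as $K(w)\to0$. Every limit
direction is therefore the orthogonal sum of a linear function and some $q_U$ with
$U\succeq0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:split}
 2\mu(\Theta_B)\le m+\E\sup_{U\succeq0,\,U\ne0}\frac{\xi(q_U)_+^2}{\|q_U\|_2^2}.
\end{equation}
The fourth moments of the uniform distribution on the sphere give
\[
 m(m+2)\langle q_U,q_V\rangle=2\tr(UV)+\tr U\tr V .
\]
We may therefore represent $\sqrt{m(m+2)}\,\xi(q_U)$ as
$\sqrt2\tr(GU)+\zeta\tr U$, where $G$ is a standard Gaussian $m\times m$ matrix
and $\zeta$ is an independent standard Gaussian variable. Put
$\Lambda=\sqrt2\max_{\|v\|=1}v^\top Gv$. For $U\succeq0$, we have
$\sqrt2\tr(GU)\le\Lambda\tr U$ and $\sqrt{m(m+2)}\,\|q_U\|_2\ge\tr U$. So the
supremum in \eqref{eq:split} is at most $(\Lambda+\zeta)^2$.

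For unit vectors $v$ and $v'$,
\[
 2\,\E\bigl(v^\top Gv-v'^{\top}Gv'\bigr)^2=4\bigl(1-\langle v,v'\rangle^2\bigr)
 \le4\|v-v'\|^2 .
\]
The Sudakov--Fernique comparison with the process $2\langle g,v\rangle$ gives
$0\le\E\Lambda\le2\sqrt m$. Since $\Lambda$ is $\sqrt2$-Lipschitz in $G$, the
Gaussian Poincar\'e inequality gives $\operatorname{Var}\Lambda\le2$. Hence
$\E(\Lambda+\zeta)^2\le4m+3$, and \eqref{eq:split} gives
$2\mu(\Theta_B)\le5m+3$. This completes the proof of Theorem~\ref{thm:gelu}.\qed

\section{Conclusion}

We determined what the Hessian rank and the local RLCT imply about the leading
error of empirical risk minimization. When the rank inequality of \cite{MI} is an
equality, the local RLCT is the exact coefficient. When it is strict, the two
quantities give no upper bound. In the presence of a reflection, however, the
local RLCT gives the sharp lower bound $2\mu\ge\lceil2\lambda\rceil$.

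These results concern exact minimizers of the empirical error, noisy data, and
the limit $n\to\infty$ for a fixed model. They do not exclude upper bounds in
terms of the RLCT for regularized or randomized algorithms. Finite-sample versions
of the lower bound, and versions for ReLU networks, remain to be studied.

\appendix

\section{Full Proof of Proposition~\ref{prop:limit}}\label{app:full}

\subsection{Standard Form of the Excess Loss}

The following lemma is a version of Watanabe's standard form
\cite[Chapter~6]{Wat09}.

\begin{lemma}\label{lem:standard}
Let $\Theta$ be admissible. There are a finite disjoint union $Q$ of copies of
$[0,1]^d$ and a continuous surjection $\pi:Q\to\Theta$ such that
\[
 F_{\pi(u)}=\rho(u)\,t(u)\qquad(u\in Q).
\]
Here $\rho(u)=\|F_{\pi(u)}\|_2$ is positive on the interior of each cube, the map
$t:Q\to C(\cZ)$ is Lipschitz on each cube, and $\|t(u)\|_2=1$.
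\end{lemma}

\begin{proof}
Let $p_1,\dots,p_l$ define $\Theta$. By resolution of singularities (\cite{Hir};
see also \cite[Section~4]{BM}), there is a proper surjective analytic map $\pi$
from a $d$-dimensional manifold onto $W$ with the following property. Each point
is the center of a chart in which $(Kp_1\cdots p_l)\circ\pi$ is a monomial times a
nonvanishing function. By unique factorization of convergent power series, each
factor has this form too. Since $K\ge0$, we get
$\|F_{\pi(u)}\|_2^2\asymp K(\pi(u))\asymp u^{2k}$ for a multi-index $k$.

Expand $F_{\pi(u)}=\sum_\beta c_\beta u^\beta$ with $c_\beta\in C(\cZ)$. For
$h\in L^2(P)$, the analytic function $\langle F_{\pi(u)},h\rangle$ is $O(|u^k|)$.
Hence $\langle c_\beta,h\rangle=0$ unless $\beta\ge k$ in every coordinate. Since
$\cZ$ is the support of $P$, the coefficients with $\beta\not\ge k$ vanish in
$C(\cZ)$. Thus $F_{\pi(u)}=u^ka(u)$, where $a$ is analytic into $C(\cZ)$ and
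$\|a(u)\|_2\asymp1$.

Shrink and rescale the charts so that these statements hold near $[-1,1]^d$, and
cover the compact set $\pi^{-1}(\Theta)$ by finitely many such cubes. Split each
cube into closed orthants. Every $p_i\circ\pi$ has constant sign on the interior
of an orthant. Keep the orthants on whose interior all these signs are positive.
The union of their images is compact, lies in $\Theta$, and contains
$\{p_1>0,\dots,p_l>0\}$. It therefore equals $\Theta$. On each orthant, take
$t=\pm a/\|a\|_2$, with the sign that $u^k$ has on its interior.
\end{proof}

Put $Q_0=\{\rho=0\}$. Since $Q$ is compact and $\{\rho>0\}$ is dense,
$T(\Theta)=t(Q_0)$. This set is compact and has polynomial covering numbers. By
Dudley's theorem, $\xi$ has a continuous version on it. Also,
$\E\,t(u)(Z)=K(\pi(u))/\rho(u)=O(\rho(u))$ off $Q_0$, so every element of
$T(\Theta)$ has mean zero.

\subsection{Proof of Part (i)}

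Define
\[
 \xi_n(u)=\frac1{\sqrt n}\sum_{i=1}^n\{\E\,t(u)(Z)-t(u)(Z_i)\},\qquad
 M_n=\max_{u\in Q_0}\xi_n(u)_+ .
\]
The class $t(Q)$ is bounded and has polynomial covering numbers in the supremum
norm. By \cite[Theorems~2.5.2 and~2.14.1]{VW}, $\xi_n$ converges in distribution
in $C(Q)$ to a Gaussian process, and $\sup_n\E\|\xi_n\|_\infty^4<\infty$. In
particular, $\xi_n$ is asymptotically equicontinuous. On $Q_0$ the limiting
covariance is $\langle t(u),t(u')\rangle$, so $M_n$ converges in distribution to
$M(\Theta)$.

With $s(u)=\sqrt n\,\rho(u)$, we have
\[
 \Delta_n(u):=2n\{R_S(w_0)-R_S(\pi(u))\}=2s(u)\xi_n(u)-2nK(\pi(u)).
\]
By Assumption~\ref{as:info}, $2nK(\pi(u))\asymp s(u)^2$ on $Q$, and
$2nK(\pi(u))=s(u)^2+o(1)$ uniformly where $s(u)$ is bounded. Let $\hat u$ be a
measurable lift of $\hat w_\Theta$, and put $\hat s=s(\hat u)$ and
$\hat\Delta=\Delta_n(\hat u)=\max\Delta_n$. Since $\hat\Delta\ge0$,
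\begin{equation}\label{eq:ui}
 \hat s\le C\|\xi_n\|_\infty,\qquad
 \hat\Delta+2nK(\hat w_\Theta)\le C\|\xi_n\|_\infty^2 .
\end{equation}
Thus $\rho(\hat u)\to0$ in probability, and by compactness so does the distance
from $\hat u$ to $Q_0$. Equicontinuity gives $\xi_n(\hat u)\le M_n+o_P(1)$.
Therefore
\begin{equation}\label{eq:up}
 \hat\Delta\le2\hat sM_n-\hat s^2+o_P(1)=M_n^2-(\hat s-M_n)^2+o_P(1).
\end{equation}

For the reverse bound, fix $\epsilon>0$. The function $\rho$ is bounded away from
zero on compact subsets of the open cubes. By the intermediate value theorem,
there is $\eta>0$ such that $\rho$ takes every value in $[0,\eta]$ within
distance $\epsilon$ of each point of $Q_0$, in the same cube. With probability
tending to one, $M_n\le\eta\sqrt n$. On this event, choose $u$ with $s(u)=M_n$
within distance $\epsilon$ of a maximizer of $\xi_n$ on $Q_0$. If $\omega_n$ is
the modulus of continuity of $\xi_n$, then
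\[
 \hat\Delta\ge\Delta_n(u)\ge M_n^2-2M_n\omega_n(\epsilon)-o_P(1).
\]
Since $\epsilon$ is arbitrary, equicontinuity gives $\hat\Delta\ge M_n^2-o_P(1)$.
Comparison with \eqref{eq:up} shows that $\hat s=M_n+o_P(1)$. Hence both
$\hat\Delta$ and $2nK(\hat w_\Theta)$ equal $M_n^2+o_P(1)$, which proves the
convergence in distribution. By \eqref{eq:ui} they are uniformly integrable, so
their means converge to $2\mu(\Theta)<\infty$. Finally, $\E R_S(w_0)=R(w_0)$, so
the expected gap equals $\E K(\hat w_\Theta)+\E\hat\Delta/(2n)$.\qed

\subsection{Proof of Parts (ii) and (iii)}

If $w_0$ is interior to $\Theta$, then $T(w_0)\subset T(\Theta)$. As
$\delta\downarrow0$, the compact sets $T(\overline{B_\delta}(w_0))$ decrease, and
a diagonal argument shows that their intersection is $T(w_0)$. Continuity of
$\xi$ and dominated convergence give (ii).

The set $W_0$ has empty interior. By Lemma~\ref{lem:standard}, the functions
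$F_w/\|F_w\|_2$ with $w$ near $w_0$ lie in a compact subset of $L^2(P)$. This
proves every claim in (iii) except the one about the span.

For $h\in L^2(P)$, let $g_h$ be the germ at $w_0$ of
$w\mapsto\langle F_w,h\rangle$. The ring of convergent power series is
Noetherian, so the ideal generated by all $g_h$ is generated by some
$g_{h_1},\dots,g_{h_J}$. Given $h$, write $g_h=\sum_j\alpha_jg_{h_j}$ with
analytic germs $\alpha_j$. Dividing by $\|F_w\|_2$ and passing to the limit gives
\[
 \langle t,h\rangle=\sum_{j=1}^J\alpha_j(w_0)\langle t,h_j\rangle
\]
for all $t\in T(w_0)$, and hence for all $t$ in its span. An element of the span
that is orthogonal to $h_1,\dots,h_J$ is thus orthogonal to every $h$, so it is
zero. The span has dimension at most $J$.\qed

\section{On the Validity of Assumption~\ref{as:info}}\label{app:valid}

For a well-specified likelihood model with common support, $\E e^{-F_w}=1$. Hence
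\[
 K(w)=\E\bigl[e^{-F_w}-1+F_w\bigr].
\]
The integrand is positive unless $F_w=0$, so $F_w=0$ on $W_0$. By compactness,
$\|F_w\|_\infty\to0$ as $K(w)\to0$ within a compact subset of $W$. Taylor's
formula then gives $2K(w)=\|F_w\|_2^2\{1+O(\|F_w\|_\infty)\}$, which is
Assumption~\ref{as:info}. This covers setting (Log).

In setting (Sq), put $f_w=\phi_w-\phi_{w_0}$. Then
$F_w=\frac12\|f_w(X)\|^2-\langle\varepsilon,f_w(X)\rangle$, so
\[
 2K(w)=\|f_w\|_2^2,\qquad \|F_w\|_2^2=\|f_w\|_2^2+\tfrac14\E\|f_w(X)\|^4 .
\]
As before, $f_w\to0$ uniformly on the support of $X$ as $K(w)\to0$ within a
compact set. Assumption~\ref{as:info} follows.

\begin{lemma}\label{lem:pred}
In settings \textup{(Sq)} and \textup{(Log)}, put $f_w=\phi_w-\phi_{w_0}$. Then
$K(w)\asymp\|f_w\|_2^2$ on compact sets, and \eqref{eq:refl} holds if it holds
with $f$ in place of $F$. In setting \textup{(Sq)}, and in setting
\textup{(Log)} with $\phi_{w_0}=0$, a linear isometry carries the sets of limit
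directions defined from $f_w$ onto $T(\Theta)$ and $T(w_0)$.
\end{lemma}

\begin{proof}
Define a linear map $J$ by $Jf=-\langle\varepsilon,f(X)\rangle$ in setting (Sq),
and by $Jf=-Yf(X)/(1+e^{Y\phi_{w_0}(X)})$ in setting (Log). Then
$\|Jf\|_2\asymp\|f\|_2$. On compact parameter sets, Taylor's formula gives
\[
 \|F_w-Jf_w\|_2\le C\|f_w\|_\infty\|f_w\|_2 .
\]
In both settings, $K(w)=0$ if and only if $f_w$ vanishes on the support of $X$.
The right side is therefore $o(\|f_w\|_2)$ as $K(w)\to0$. This proves the first
two claims. For the last claim, note that $J$ is an isometry in setting (Sq), and
$2J$ is an isometry in setting (Log) when $\phi_{w_0}=0$.
\end{proof}

\end{document}
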